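# Combining Maximum Likelihood Estimates in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several independent studies observe overlapping sets of variables, and their models are to be fitted jointly. We ask when the pooled maximum likelihood estimate has closed form, meaning that it is a rational function of the data. For categorical variables with at least four levels each, we answer this for every closed family of consistent positive tables that is invariant under relabelling of levels. There is a closed form if and only if the family consists of the margins of a Bayesian network, possibly with some source variables fixed to be uniform, in which every study is an ancestral set. Already for a single study this characterizes Bayesian networks. The statement fails for two and for three levels. For consistent zero-mean Gaussian families invariant under changes of scale and sign, we prove that an estimate which is everywhere unique and rational in the sample sizes and sums of products forces the likelihood to factorize into complete-data problems. It follows that two meta-consistent graphical models, Gaussian or multinomial with at least four levels, can be fitted jointly in closed form exactly when both graphs are decomposable and collapsible onto the common variables.

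*Key words and phrases.* Bayesian network; collapsibility; cut; factored likelihood; Horn uniformization; lower Markov combination; structural meta-analysis.

## 1. Introduction

Suppose that several laboratories have each measured part of a system, chosen a model for that part, and collected a sample. Massa and Lauritzen [16] showed how such models can be joined, extending the meta-Markov combination of [7]. They named the combination of the resulting inferences as the purpose of the construction, and left it for later work. The first question about it is whether the pooled maximum likelihood estimate can be written down.

One method is classical. If the overlaps are cuts in the sense of [5] and are suitably nested, the likelihood splits into conditional factors with separate parameters, and each factor is estimated from the studies that observe it. It is far from clear that this is the only method. A lower Markov combination of graphical models can be curved, reducible or subject to inequalities, and a formula for its estimate might owe nothing to conditional independence.

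Earlier work falls into two groups. The first gives constructions. [3] and [20] develop factored likelihoods for incomplete data, and [4] find conditional independence restrictions under which any Gaussian observation pattern factorizes. [17] describe Gaussian Markov combinations by matrix operations, and [15] study discrete ones, including estimation for combinations of saturated models. The second group concerns rational estimates in general. [12], building on [13], shows that a rational estimate for a discrete model is a product of powers of linear forms, and [8] turn this into a description of all such models by Horn matrices. That description does not say which models of dependence have such a matrix. The answer is known for particular classes, such as undirected graphical models [10] and two-way quasi-independence models [6]. Gaussian counterparts are in [1, 2], and [11] compute the algebraic degree of bivariate missing data problems.

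Our starting point is not a graph or a parametrization but a symmetry. For categorical data we require that the model does not depend on the names of the levels, a principle studied for factorial models in [18]. It holds for all conditional independence models, hierarchical log-linear models and latent class models, and it is preserved by the combinations of [16].

The main result is Theorem 4.1. For closed families of consistent positive tables with this symmetry, and at least four levels per variable, the pooled estimate is rational only if the family comes from a Bayesian network in which every study is ancestral, some sources possibly being uniform. The graph, its acyclicity and the formula for the estimate are all conclusions. To our knowledge this is new even for one study. The main tool is a canonical local factorization of any discrete likelihood with a rational maximizer, which needs no symmetry.

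For Gaussian families invariant under scale and sign we prove less. Theorem 5.1 shows that the restrictions of [4], and the accompanying cuts, are necessary for a closed form. It does not classify the individual factors.

Section 2 contains examples, and Section 3 establishes the factorization. Section 4 classifies the invariant families of tables. Section 5 treats Gaussian families and graphical models, and Section 6 records what remains open.

## 2. Motivating examples

A set of vertices in a directed acyclic graph is *ancestral* if it contains the parents of each of its members.

**Example 2.1.** Two studies observe $(Y_1,Y_2)$ and $(Y_2,Y_3)$ under saturated models. The distribution of $Y_2$ is estimated by pooling, and each conditional distribution given $Y_2$ is estimated within its own study. The combination is the Bayesian network $1\leftarrow2\to3$, in which both studies are ancestral. □

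**Example 2.2.** Add a saturated study of $(Y_3,Y_4)$. Each overlap is still a cut, and the combined graph is a path. But neither orientation of the middle edge makes both outer studies ancestral. The table for $(Y_2,Y_3)$ now has two supplementary margins, which is the problem studied in [11]. □

**Example 2.3.** Two studies use the graphical models $2-1-3$ and $2-4-3$, with the same number of levels for all variables. Both leave the margin of $(Y_2,Y_3)$ unrestricted, and each has an explicit estimate. We shall see that, with four or more levels, the pooled estimate is not rational. □

**Example 2.4.** For two binary variables, let $p(y_1,y_2)$ depend only on $y_1+y_2$ modulo 2. For two ternary variables, let $Y_1+Y_2$ and $Y_1-Y_2$ be independent modulo 3. Both models have rational estimates. Both are invariant under relabelling, since every permutation of two or three levels has the form $y\mapsto\pm y+c$. Neither is a Bayesian network, as we check in Section 4. □

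## 3. Closed form estimates

Let $V$ be a finite set of variables, with $Y_v$ taking values in $\mathcal Y_v=\{1,\dots,r_v\}$. The studies are sets $A_1,\dots,A_m$ with union $V$. For $F\subseteq V$ put $I(F)=\{i:F\subseteq A_i\}$.

A *tuple* $p=(p^1,\dots,p^m)$ consists of a strictly positive distribution on each $\mathcal Y_{A_i}$. We regard it as one vector, indexed by the disjoint union $X$ of the sets $\mathcal Y_{A_i}$. For $f\in\mathbb R^X$ and $n\in\mathbb R^m$ we write $n\cdot f=(n_1f^1,\dots,n_mf^m)$.

A *family* $\mathcal M$ is a nonempty, relatively closed set of tuples. It is *consistent* if, in each member, $p^i$ and $p^j$ have the same margin on $A_i\cap A_j$. The lower Markov combination of two models corresponds to the family of all their consistent pairs. A joint model on $V$ gives the closure of the set of its tuples of margins.

For counts $u\in\mathbb R^X$ the pooled log-likelihood is $u^\top\log p$.

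**Definition 3.1.** The family $\mathcal M$ has *closed form* if there is a rational map $\Psi$ such that, for a dense set of positive $u$, the value $\Psi(u)$ is defined, belongs to $\mathcal M$, and maximizes $u^\top\log p$ over $\mathcal M$.

By homogeneity, this holds if a rational formula gives the unique estimate for all positive integer counts. The first proposition is the theorem of Kapranov [13] and Huh [12], in the positive form of [8]. We give the short proof because we need it for several samples.

**Proposition 3.1.** *If $\mathcal M$ has closed form, there are nonzero, pairwise non-proportional vectors $h_j\in\mathbb Z^X$, each nonnegative or nonpositive, such that*
$$\log\Psi(u)=c+\sum_j h_j\log|h_j^\top u|. \tag{3.1}$$
*The vectors $h_j$ are determined by $\mathcal M$, and $\Psi(u)$ is the unique maximizer for every positive $u$.*

*Proof.* Wherever $\Psi$ is regular and positive, it is a maximizer by continuity. There the maximum $M(u)=u^\top\log\Psi(u)$ has gradient $\log\Psi(u)$. So $\Psi$ is homogeneous of degree zero, and $\partial_y\log\Psi_x=\partial_x\log\Psi_y$.

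Write $\Psi_x=\lambda_x\prod_jP_j^{h_{jx}}$ with distinct irreducible homogeneous polynomials $P_j$. Then $P_j$ divides $h_{jx}\partial_yP_j-h_{jy}\partial_xP_j$, which has lower degree and therefore vanishes. Hence $P_j$ is a polynomial in $h_j^\top u$, and so a multiple of it.

If $h_j$ had entries of both signs, some $\Psi_x$ would be unbounded on the positive orthant, contrary to $\Psi_x\le1$. Thus $\Psi$ is regular and positive on the whole orthant. Finally, if $p$ is a maximizer at $u$, then $M(u')-u'^\top\log p$ is minimal at $u'=u$, so $\log p=\nabla M(u)$. □

The information inequality gives
$$\Psi(n\cdot p)=p\qquad(p\in\mathcal M,\ n>0). \tag{3.2}$$
So $\Psi$ is an analytic retraction of the orthant onto $\mathcal M$. It follows that $\mathcal M$ is a connected analytic manifold, and that $\Psi$ is a submersion onto $\mathcal M$ at each point of $\mathcal M$.

Let $T_p$ be the tangent space of $\log\mathcal M$ at $\log p$. Let $\Pi$ be the orthogonal projection onto $T_p$ for the inner product $\langle f,g\rangle=\sum_xp_xf_xg_x$.

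**Proposition 3.2.** *Suppose that $\mathcal M$ has closed form. The vectors $h_j$ have a canonical partition into classes $a$ with the following properties. Put*
$$H_a=\operatorname{span}\{h_j:j\in a\},\qquad \eta_a(u)=\sum_{j\in a}h_j\log|h_j^\top u|.$$
*Fix $p\in\mathcal M$, let $T_a=\{f\in H_a:\langle f,1\rangle=0\}$, and let $\nu_a\in H_a$ be orthogonal to $T_a$ with $\langle\nu_a,1\rangle=1$.*

(i) *The spaces $T_a$ are nonzero and mutually orthogonal, with sum $T_p$.*

(ii) *There are analytic functions $\kappa_a(f)=O(\|f\|^2)$ such that the members $q$ of $\mathcal M$ near $p$ are exactly those given by*
$$\log q=\log p+\sum_a\{f_a-\kappa_a(f_a)\nu_a\}, \tag{3.3}$$
*where the $f_a\in T_a$ vary independently near zero. For $q=\Psi(u)$, the term indexed by $a$ is $\eta_a(u)-\eta_a(p)$.*

(iii) *For each $n>0$, every $T_a$ lies in an eigenspace of the map $f\mapsto\Pi(n\cdot f)$.*

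*Proof.* Let $N_p$ be the convex set of positive $u$ with $u^\top f=0$ for all $f\in T_p$. The likelihood equations give $\Psi^{-1}(p)\subseteq N_p$. Near $p$ these are manifolds of the same dimension, so analyticity gives $\Psi^{-1}(p)=N_p$.

Put $j$ and $k$ in the same class if $h_j^\top u/h_k^\top u$ is constant on every $N_p$. For $j,k$ in different classes, the points $p$ for which this ratio is constant on $N_p$ form a closed set with empty interior. Otherwise the ratio would be unchanged by $u\mapsto\Psi(u)$ on an open set, and hence everywhere. Call $p$ *generic* if it lies in none of these sets.

On $N_p$ define $w_a(u)=h_j^\top u/h_j^\top p$, using any $j\in a$. For generic $p$ these linear forms are pairwise non-proportional. The functions $1/w_a$ are then linearly independent, and so are the functions $\log w_a$. Since (3.1) is constant on $N_p$, we get $\sum_{j\in a}h_j=0$ for every class. In particular $\dim H_a\ge2$, so $T_a\ne0$. Moreover $\eta_a$ depends only on ratios within its class, so
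$$\eta_a=\eta_a\circ\Psi. \tag{3.4}$$

Let $J_a=\sum_{j\in a}h_jh_j^\top/h_j^\top p$ and $D=\operatorname{diag}(p)$. At $u\in N_p$, the derivative of $\eta_a$ is $J_a/w_a$ and that of $\Psi$ is $D\sum_bJ_b/w_b$. Differentiating (3.4) gives
$$J_a/w_a=\sum_bJ_aDJ_b/w_b .$$
Hence $J_aDJ_b=\delta_{ab}J_a$ for generic $p$, and for all $p$ by continuity. The maps $\Pi_a=J_aD$ are therefore orthogonal projections with mutually orthogonal ranges, and their sum is $\Pi$.

The range of $\Pi_a$ lies in $T_a$, because $J_ap=0$. Conversely, $T_a$ is spanned by the vectors $g=h_j/h_j^\top p-h_k/h_k^\top p$ with $j,k\in a$. The function $\log|h_j^\top u/h_k^\top u|$ is unchanged by composition with $\Psi$, and differentiating this identity gives $g/w_a=\sum_b\Pi_bg/w_b$. So $\Pi_ag=g$, first for generic $p$ and then for all $p$. This proves (i).

As a function on $\log\mathcal M$, the map $\eta_a$ has differential $\Pi_a$, of constant rank $\dim H_a-1$. Near $p$, the values of $\eta_a-\eta_a(p)$ therefore fill a hypersurface of $H_a$ tangent to $T_a$ at zero. Write it as $\{f-\kappa_a(f)\nu_a\}$. By (i), the map from $\mathcal M$ to the product of these hypersurfaces is a local diffeomorphism. With (3.1) and (3.4), this proves (ii).

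Differentiating (3.2) in the direction $f\in T_p$ gives $\sum_b\Pi_b(n\cdot f)/w_b(n\cdot p)=f$. For $f\in T_a$ this says that $\Pi(n\cdot f)=w_a(n\cdot p)f$, which is (iii). □

Thus a closed form always comes with a local factorization of the likelihood into terms with separate parameters. We next show that symmetry forces these terms to be conditional distributions.

## 4. Combining families of tables

Let $\Gamma$ be the product over $v\in V$ of the permutation groups of the sets $\mathcal Y_v$. It acts on all studies simultaneously.

**Definition 4.1.** A family is *label-invariant* if it is preserved by $\Gamma$.

**Definition 4.2.** Take a directed acyclic graph on $V$, and declare some of its vertices without parents to be *fixed*. The corresponding *network model* consists of all positive distributions
$$p(y)=\prod_{v\in V}k_v(y_v\mid y_{\mathrm{pa}(v)}),$$
where $k_v$ is uniform if $v$ is fixed and is an arbitrary conditional table otherwise.

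We write $E$ for expectation under the uniform distribution. The interaction space $U_F$ consists of the functions of $y_F$ that sum to zero over each coordinate in $F$. These spaces give an orthogonal decomposition of the functions on $\mathcal Y_V$ into absolutely irreducible, pairwise non-isomorphic representations of $\Gamma$.

For a collection $\mathcal K$ of nonempty sets put $U_{\mathcal K}=\bigoplus_{F\in\mathcal K}U_F$. We also use
$$z_F(y)=\prod_{v\in F}\big(r_v1_{\{y_v=1\}}-1\big)\in U_F .$$
If all $r_v\ge3$, then $E z_F^l>0$ for every integer $l\ge2$.

### 4.1. The shape of a factor

**Proposition 4.1.** *Let all $r_v\ge4$, and let $T$ be a nonzero space of functions on $\mathcal Y_V$. Suppose that*
$$E(f_1\cdots f_k)=0 \tag{4.1}$$
*whenever $k\ge1$ and $f_1,\dots,f_k$ are taken from $k$ distinct $\Gamma$-translates of $T$. Then $T=\delta_sU_{\mathcal K}$, where $\delta_s$ is the indicator of $\{y_P=s\}$ for some $P\subseteq V$ and $s\in\mathcal Y_P$, and $\mathcal K$ is a collection of nonempty subsets of $V\setminus P$.*

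*Proof.* Distinct translates are orthogonal, by (4.1). Fix $v$ and write $r=r_v$. Call two levels of $v$ equivalent if their transposition preserves $T$. This partitions the levels.

The sum of all transpositions acts on $\mathbb R^r$ as $\binom r2-r$ times the identity plus the all-ones matrix. So, for $f\in T$ with $Ef^2=1$,
$$\sum_\tau E(f\cdot\tau f)\ge\binom r2-r .$$
Each term is at most one, and it is zero unless $\tau$ preserves $T$. Hence at most $r$ pairs of levels are inequivalent. Three or more parts would give at least $2r-3$ such pairs, and two parts of size at least two give at least $2r-4$. Three cases remain.

1. All levels are equivalent.

2. The parts are a single level $s_v$ and the rest. For distinct $t,t'\ne s_v$ and $f\in T$, the function $f-(t\,t')f$ lies in $T$ and vanishes unless $y_v\in\{t,t'\}$. It is fixed by $(s_v\,t'')$ for a fourth level $t''$. So it lies in two orthogonal translates and is zero. Thus $f$ depends on $y_v$ only through whether $y_v=s_v$.

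3. We have $r=4$ and the parts are two pairs. Equality holds above, so every $f\in T$ is fixed by both transpositions and sums to zero over $y_v$. Thus $f$ is the $\pm1$ contrast between the pairs, multiplied by a function of the other variables.

Let $R$, $P$ and $Q$ be the sets of variables in these three cases. The space $T$ is invariant under all relabellings of the variables in $R$, so
$$T=\bigoplus_{F\subseteq R}\Phi_F\otimes\chi\otimes U_F .$$
Here $\chi$ is the product of the contrasts over $Q$, and the functions in $\Phi_F$ depend only on the set $\{v\in P:y_v=s_v\}$.

Take a nonzero $\varphi\in\Phi_F$. For $t\in\mathcal Y_P$, let $\varphi_t$ be its translate with $t$ in place of $s$. Put $S(y)=\{t:\varphi_t(y)\ne0\}$. By symmetry, the size $k$ of $S(y)$ and the nonzero number $c=\prod_{t\in S(y)}\varphi_t(y)$ do not depend on $y$. Fixing one such set $S$, we get
$$\prod_{t\in S}\varphi_t(y)=c\,1_{\{S(y)=S\}}. \tag{4.2}$$

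Suppose that $Q\ne\emptyset$. The three pairings of four levels give translates $\chi_1,\chi_2,\chi_3$ of $\chi$ with product $\pm1$. The $3k$ functions $\varphi_t\chi_lz_F$, for $t\in S$ and $l=1,2,3$, come from distinct translates of $T$, since these translates induce different partitions of levels. By (4.2) their product has nonzero mean, contradicting (4.1).

So $Q=\emptyset$. The same argument applied to the $k$ functions $\varphi_tz_F$ now gives $Ez_F^k=0$. Hence $F\ne\emptyset$ and $k=1$. Every pattern of partial agreement with $y_P$ is shared by more than one $t$, so $k=1$ means that $\varphi$ is a multiple of $\delta_s$. □

### 4.2. Log-linear factors

Let $L$ be a space of functions on a finite set, containing the constants. For a positive table $u$, the fitted table $\hat u$ is the unique positive table with $\log\hat u\in L$ and $\hat u-u\perp L$. It depends analytically on the projection of $u$ onto $L$ [5, 14]. Call $L$ *rational* if $\hat u$ is a rational function of $u$. By Proposition 3.1, it then has no poles at positive $u$.

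We use two reductions, of a kind familiar from [6, 10].

*Restriction.* If $L=\mathbb R\oplus U_{\mathcal K}$ is rational, so is the space defined by $\{F\in\mathcal K:F\subseteq A\}$. To see this, use tables that depend only on $y_A$.

*Passage to a face.* Let $e\in L$ be nonnegative, with nonempty zero set $Z$. Keep $u$ fixed on $Z$ and put $u=\varepsilon$ elsewhere. Since $\sum e\hat u=O(\varepsilon)$, the fit tends to zero off $Z$. On $Z$ it therefore tends to the fit for $L|_Z$. A finite limit of a rational function as $\varepsilon\to0$ is rational in the other arguments. So $L|_Z$ is rational if $L$ is.

**Proposition 4.2.** *Let all $r_v\ge4$. If $\mathbb R\oplus U_{\mathcal K}$ is rational, then $\mathcal K$ is the collection of nonempty complete sets of a decomposable graph on $\bigcup\mathcal K$.*

*Proof.* We first show that $\mathcal K$ contains all nonempty subsets of its members, by induction on the number of variables. By restriction we may assume that the set $A$ of all variables belongs to $\mathcal K$, that $|A|\ge2$, and that the assertion holds for all other members.

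Suppose that $\mathcal K=\{A\}$. Put $u=1$ in the cell $y^0=(1,\dots,1)$ and $u=\varepsilon$ elsewhere. By symmetry $\log\hat u$ is an affine function of $z_A$. So $\hat u(y)=\hat u(y^0)t^{d(y)}$ for some $t>0$, where $d=\rho-z_A$ and $\rho=z_A(y^0)$. Let $d_{\min}$ and $d_{\max}$ be the extreme values of $d$ off $y^0$. As all $r_v\ge4$,
$$8\rho/9\le d_{\min}<\rho<d_{\max}\le4\rho/3 .$$
The equations $\sum\hat u=\sum u$ and $\sum d\hat u=\varepsilon\sum d$ give $\hat u(y^0)\to1$ and $t^{d_{\min}}\asymp\varepsilon$. Some fitted count therefore has exact order $\varepsilon^{d_{\max}/d_{\min}}$. The exponent lies strictly between 1 and 2, which is impossible for a rational function.

Hence $\mathcal K$ contains a proper subset of $A$, and so a singleton $\{w\}$. Then $\{y_w=1\}$ is a face. Its collection of interactions contains $A\setminus\{w\}$, so its model is saturated by induction. Suppose that $A\setminus\{w\}\notin\mathcal K$. Put
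$$\sigma=\prod_{v\ne w}\big(1_{\{y_v=1\}}-1_{\{y_v=2\}}\big),\qquad O_l=\prod_{y:\,y_w=l}\hat u(y)^{\sigma(y)} .$$
Since $\sigma\perp\log\hat u$, we have $\prod_lO_l=1$. For data equal to $\varepsilon$ off the face, symmetry turns this into $O_1=O_2^{-(r_w-1)}$. Letting $\varepsilon\to0$ shows that $\prod_{y:\,y_w=1}u(y)^{\sigma(y)}$ is an $(r_w-1)$th power of a rational function. This is false, as its zeros are simple. So $A\setminus\{w\}\in\mathcal K$. All singletons then belong to $\mathcal K$, and the argument applies to every $w$. This completes the induction.

Now suppose that $\mathcal K$ is not of the stated form. Some restriction of it consists either of all nonempty proper subsets of a set with at least three elements, or of the vertices and edges of a cycle of length at least four. Pass to the face on which all $y_v\le2$. For a cycle, the face $\{y_v=y_w\}$ of an edge shortens the cycle by one. So we may assume that the first case holds, for a binary table.

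Then $\hat u=u+t\sigma$, where $\sigma=\pm1$ is the parity of the cell, and $\prod\hat u^\sigma=1$. Solving for the count in one even cell $y^0$ gives
$$u(y^0)=\frac{\prod_{y\text{ odd}}(u(y)-t)}{\prod_{y\text{ even},\,y\ne y^0}(u(y)+t)}-t .$$
For generic values of the other counts, this function of $t$ has at least three poles. It has no rational inverse, so $t$ is not rational in $u$. □

### 4.3. The classification

**Theorem 4.1.** *Let all $r_v\ge4$, and let $\mathcal M$ be a consistent, label-invariant family. Then $\mathcal M$ has closed form if and only if it is the set of tuples of margins of a network model in which every $A_i$ is ancestral. In that case the estimate is given, for each vertex $v$ that is not fixed, by*
$$\hat k_v(y_v\mid y_{\mathrm{pa}(v)})=\frac{\sum_{i:\,v\in A_i}u^i(y_v,y_{\mathrm{pa}(v)})}{\sum_{i:\,v\in A_i}u^i(y_{\mathrm{pa}(v)})}, \tag{4.3}$$
*where $u^i(\cdot)$ denotes marginal counts in study $i$.*

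*Proof.* If the studies are ancestral, then $p^i=\prod_{v\in A_i}k_v$. The likelihood is a product of multinomial likelihoods, and (4.3) follows.

Conversely, suppose that $\mathcal M$ has closed form. By uniqueness, $\Psi$ commutes with $\Gamma$, so the uniform tuple $p_0$ belongs to $\mathcal M$. Apply Proposition 3.2 at $p_0$. The group permutes the classes, together with their $T_a$, $\nu_a$ and $\kappa_a$. Each table sums to one, so (3.3) gives
$$E\exp\sum_a\{f_a^i-\kappa_a(f_a)\nu_a^i\}=1\qquad(i=1,\dots,m) \tag{4.4}$$
for all small $f_a\in T_a$.

*Step 1: the tangent spaces.* Let $f\in T_{p_0}$. By consistency, the $U_F$-component of $f^i$ is the same for all $i\in I(F)$. Being invariant, $T_{p_0}$ is therefore a sum of distinct spaces $U_F$. Each is placed identically in the studies of $I(F)$ and is zero in the others.

On this copy of $U_F$, the map $f\mapsto\Pi(n\cdot f)$ is multiplication by the average of $n_i$ over $I(F)$. Choose $n$ so that different sets of studies have different averages. By Proposition 3.2(iii), all $F$ occurring in a given $T_a$ have the same set $I(F)$, say $I_a$. So $T_a$ is a space of functions $f$, with $f^i=f$ for $i\in I_a$ and $f^i=0$ otherwise. Translates of $T_a$ have the same set $I_a$.

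Differentiate (4.4) at zero, once in each of $k$ distinct classes. As $\kappa_a$ vanishes to second order, this gives (4.1) for the translates of $T_a$. By Proposition 4.1, $T_a=\delta_sU_{\mathcal K}$ for some $P$, $s$ and $\mathcal K$. Put $B=\bigcup\mathcal K$. Since $\delta_sU_F$ has a nonzero component in $U_{P\cup F}$, each study in $I_a$ contains $P\cup B$.

*Step 2: the factors.* The orbit of $a$ consists of classes $a(t)$, for $t\in\mathcal Y_P$, with spaces $\delta_tU_{\mathcal K}$. For small $g\in U_{\mathcal K}$, the number $\kappa=\kappa_{a(t)}(\delta_tg)$ does not depend on $t$. Fix $i\in I_a$. By invariance, $\nu_a^i$ depends only on $y_P$, and $\sum_t\nu^i_{a(t)}$ is a constant $c$.

In (4.4) take $f_{a(t)}=\delta_tg$ for all $t$, and zero for the other classes. This gives $c\kappa=\log Ee^g$. In particular, $\kappa$ ranges over an interval as $g$ varies. Next take only $f_a=\delta_sg$. Averaging first over the variables outside $P$, we get
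$$E\exp\{\kappa(c\delta_s-\nu_a^i)\}=1 .$$
The left side is strictly convex in $\kappa$ unless $\nu_a^i=c\delta_s$. For $i\notin I_a$ we have $E\exp(-\kappa\nu_a^i)=1$, and so $\nu_a^i=0$.

Thus class $a$ multiplies the cells with $y_P=s$, in the studies of $I_a$, by $e^g/Ee^g$. It changes no other cells.

*Step 3: decomposability.* The part of the likelihood involving $g$ is that of the log-linear model $\mathbb R\oplus U_{\mathcal K}$ on $\mathcal Y_B$, with counts $\sum_{i\in I_a}u^i(s,y_B)$. For $u$ near $p_0$, the parameter $g$ of $\Psi(u)$ solves the likelihood equations of this model, and so is its estimate.

By Proposition 3.2(ii), the values of $e^g/Ee^g$ are coordinates of $\exp\{\eta_a(u)-\eta_a(p_0)\}$. They are therefore rational in $u$. The pooled counts are a surjective linear function of $u$, so the log-linear model is rational on an open set, and hence everywhere. By Proposition 4.2 it is a decomposable graphical model on $B$.

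Such a model is the Bayesian network of a perfect numbering of its graph [14]. Choose one numbering for the whole orbit, and add $P$ to the parents of every $v\in B$. The orbit then contributes the factor
$$\prod_{v\in B}r_vk_v(y_v\mid y_{\mathrm{pa}(v)}),$$
with arbitrary conditional tables near the uniform ones.

*Step 4: the graph.* For $v\in B$ we have $\{v\}\in\mathcal K$, so the sum of the tangent spaces in the orbit contains $U_{\{v\}}$. By orthogonality, different orbits have disjoint sets $B$. Also $I(\{v\})=I_a$, so a study containing $v$ contains its parents. Declare the variables in no set $B$ to be fixed. Near $p_0$, the family now consists exactly of the tuples
$$p^i=\prod_{v\in A_i}k_v(y_v\mid y_{\mathrm{pa}(v)}). \tag{4.5}$$

Suppose that there is a directed cycle, of length $l$. For each of its arrows $w\to v$ put $k_v=(1+\varepsilon z_{\{v\}}z_{\{w\}})/r_v$, and let all other tables be uniform. A study meeting the cycle contains it. For that study the total mass of (4.5) is
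$$1+\varepsilon^l\prod_{v\text{ in the cycle}}Ez_{\{v\}}^2\ne1 .$$
So the graph is acyclic.

For $u$ near $p_0$, the likelihood equations now show that $\Psi(u)$ is given by (4.3). Both are rational, so they agree for all positive $u$. Since $\mathcal M$ is the image of $\Psi$, it is the full set of margins of the network model. □

**Example 2.4** (continued). In both models, the tangent space at the uniform distribution is $U_{\{1,2\}}$. For a network model it is the sum of the spaces $U_F$ with $v\in F\subseteq\{v\}\cup\mathrm{pa}(v)$ for some non-fixed $v$. If this contains $U_{\{1,2\}}$, it also contains a main effect. So four is the least number of levels for which the theorem holds. □

Taking $m=1$ gives a characterization of Bayesian networks.

**Corollary 4.1.** *Consider a relatively closed, label-invariant model of positive distributions, with at least four levels per variable, in which no variable is constrained to be uniform. It has closed form if and only if it is the model of a directed acyclic graph. In particular this holds for every model defined by conditional independence statements.*

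For two models $\mathcal F$ on $A$ and $\mathcal G$ on $B$, the lower Markov combination $\mathcal F\,\underline\star\,\mathcal G$ consists of the distributions $fg/g_{A\cap B}$ formed from consistent pairs. The models are *meta-consistent* if they have the same set of margins on $A\cap B$. The variable $Y_C$ is a *cut* in a model if the margin on $C$ and the conditional distribution given $Y_C$ vary independently.

**Corollary 4.2.** *Let $\mathcal F$ and $\mathcal G$ be relatively closed, label-invariant models of positive distributions, with at least four levels per variable and at least one consistent pair. The pooled estimate has closed form if and only if $\mathcal F\,\underline\star\,\mathcal G$ is a network model in which $A$ and $B$ are ancestral. If the models are also meta-consistent, a closed form implies that $Y_{A\cap B}$ is a cut in both, and that the lower, upper and super Markov combinations of [16] coincide.*

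*Proof.* A network distribution with $A$ and $B$ ancestral is the Markov combination of its two margins, so the first statement is Theorem 4.1. Under meta-consistency the two marginal families are $\mathcal F$ and $\mathcal G$, and the ancestral set $A\cap B$ gives a cut in each. The upper and super combinations only exchange margins on $A\cap B$, so they add no distributions. □

**Corollary 4.3.** *With at least four levels per variable, the family of all consistent tuples has closed form if and only if, for any two variables observed together, one of them is observed in every study that observes the other.*

*Proof.* If $v$ and $w$ are observed together, the tangent space contains $U_{\{v,w\}}$. In the network of Theorem 4.1 one is therefore a parent of the other, which gives the condition.

Conversely, order the variables by decreasing $|I(\{v\})|$, and let the parents of $v$ be the earlier variables observed together with it. These are exactly the earlier variables of any study containing $v$. So every consistent tuple has the form (4.5). □

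## 5. Combining Gaussian families

Now let $\mathcal M$ be a set of tuples $(\Sigma_1,\dots,\Sigma_m)$ of positive definite covariance matrices that agree on overlaps. Means are zero, and $K_i=\Sigma_i^{-1}$. With sample sizes $n_i$ and matrices $S_i$ of sums of products, twice the log-likelihood is, up to a constant,
$$\ell=\sum_i\{n_i\log\det K_i-\operatorname{tr}(K_iS_i)\}.$$

**Definition 5.1.** The Gaussian family $\mathcal M$ is *scale-invariant* if it is preserved by all maps $Y_v\mapsto d_vY_v$ with $d_v\ne0$. It has *closed form* if, for all real $n_i>0$ and positive definite $S_i$, the maximizer of $\ell$ is unique and is given by one rational function of $(n,S)$, without poles on this domain.

Partition $V$ into *blocks* of variables that are observed in exactly the same studies. For a block $B$, let $\langle B\rangle$ be the set of variables outside $B$ that are observed whenever $B$ is. Let $N_B=\sum_{i\in I(B)}n_i$.

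Let $\Theta_B$ be the set of all Gaussian linear regressions of $Y_B$ on $Y_{\langle B\rangle}$. Each $\theta\in\Theta=\prod_B\Theta_B$ determines a consistent tuple, with densities
$$f^i=\prod_{B\subseteq A_i}f(y_B\mid y_{\langle B\rangle};\theta_B).$$
This is the lattice conditional independence model of [4].

**Theorem 5.1.** *If a consistent, scale-invariant Gaussian family has closed form, then it equals $\prod_B\mathcal M_B$ for some sets $\mathcal M_B\subseteq\Theta_B$. Its likelihood is thus a product of complete-data regression likelihoods with variation independent parameters.*

*Proof. Step 1: dependence on the sample sizes.* Put $D_i=\det\hat K_i$. The maximum of $\ell$ has derivative $\log D_i$ in $n_i$ and gradient $-\hat K_i$ in $S_i$. Let $P$ be an irreducible polynomial that occurs in the $D_i$ with exponents $e_i$, not all zero. As in Proposition 3.1, $e_i\partial_{n_j}P=e_j\partial_{n_i}P$. So if $P$ involves $n$, it involves some $n_i$ with $e_i\ne0$.

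For any coordinate $s$ of $S$, equality of mixed derivatives shows that $\partial_s\log D_i$ is the $n_i$-derivative of a rational function. Its residues in $n_i$ therefore vanish. At a generic zero of $P$ the residue is $e_i\partial_sP/\partial_{n_i}P$. Hence $P$ divides $\partial_sP$, so $\partial_sP=0$.

Each $D_i$ is thus a function of $n$ times a function of $S$. Using the mixed derivatives again, $\hat K$ is affine in $n$. It is homogeneous of degree one in $n$ by scale invariance, so it is linear.

For diagonal $S$, invariance under sign changes makes $\hat K$ diagonal. Scale invariance then gives the entries $N_B/\sum_{i\in I(B)}(S_i)_{vv}$ for $v\in B$. Consequently, for every $S$,
$$\det\hat K_i=\phi_i(S)\prod_{B\subseteq A_i}N_B^{|B|}. \tag{5.1}$$

*Step 2: conditional independence.* Fix $S$ and $i$, and apply a congruence that makes $\hat K_i$ the identity at one value of $n$. By (5.1), the eigenvalues of $\hat K_i$ are then linear in $n$. Real symmetric matrices commute if the eigenvalues of their linear combinations are linear in the coefficients [19]. So the matrices $\hat K_i$ are simultaneously diagonal, and in the original coordinates
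$$\hat\Sigma_i=\sum_{B\subseteq A_i}\Lambda_B\Lambda_B^\top/N_B .$$
Here $\Lambda_B$ has $|B|$ columns and does not depend on $n$, and $\Lambda=(\Lambda_B)$ is invertible.

Suppose that $v\in A_i$ also lies in a study that does not contain $B$. By consistency, the estimated variance of $Y_v$ has no term in $1/N_B$. The functions $1/N_B$ are linearly independent, so row $v$ of $\Lambda_B$ vanishes. Hence $\Lambda$ is block triangular for the order given by inclusion of the sets $I(B)$.

It follows that $Y_B$ is a linear function of $Y_{\langle B\rangle}$ plus an error, with independent errors for different blocks. The regression coefficients do not depend on $n$, and the error covariance is proportional to $1/N_B$. By consistency the regression is the same in all studies containing $B$. Every member of $\mathcal M$ is the estimate for $S_i=n_i\Sigma_i$, so $\mathcal M\subseteq\Theta$.

*Step 3: variation independence.* Fix $n$, and write $\ell=\sum_B\ell_B(\theta_B)$. For another vector $n'>0$ put $c_B=N_B(n')/N_B(n)$. Dividing each error covariance by $c_B$ carries the estimate for $(n,S)$ to the estimate for $(n',S)$, and so maps $\mathcal M$ onto itself. Under this substitution, the log-likelihood for $(n',S)$ becomes $\sum_Bc_B\ell_B$ plus a constant. So the estimate for $(n,S)$ maximizes $\sum_Bc_B\ell_B$ for every $n'$.

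Let $R(\theta)$ be the estimate for the data $S_i=n_i\Sigma_i(\theta)$. This is an analytic retraction of $\Theta$ onto $\mathcal M$, so $\mathcal M$ is a connected analytic manifold. Let $T$ be its tangent space at a point, and let $\mathcal I_B$ be the Fisher information for $\theta_B$ there. Linearizing the likelihood equations gives
$$\sum_BN_B(n')\,\mathcal I_B(\xi_B,\tau_B)=0\qquad(\xi\in\ker dR,\ \tau\in T).$$
So $T$ has the same orthogonal complement for all $n'$. It is therefore invariant under the map that multiplies each component $\tau_B$ by $c_B$. For generic $n'$ the $c_B$ are distinct, so $T$ is the direct sum of its components in the blocks.

The ranks of the projections $\mathcal M\to\Theta_B$ are lower semicontinuous and have constant sum. They are therefore constant, and $\mathcal M$ is locally a product. Finally, take one member of $\mathcal M$ for each block, and form $\theta\in\Theta$ from their respective components. The identity $R(\theta)=\theta$ holds when these members are close to a common point. By analyticity it holds always, so $\theta\in\mathcal M$. □

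We finish with the graphical models considered in [16]. A graph is *collapsible* onto $C$ if every connected component of the complement of $C$ has a complete boundary.

**Corollary 5.1.** *Let $\mathcal F$ and $\mathcal G$ be meta-consistent undirected graphical models on $A$ and $B$, both Gaussian, or both multinomial with at least four levels per variable. The pooled estimate has closed form if and only if both graphs are decomposable and collapsible onto $C=A\cap B$.*

*Proof.* We use two known facts. First, $Y_C$ is a cut in a graphical model if and only if the graph is collapsible onto $C$, and the marginal model is then that of the induced subgraph [9]. Second, a graphical model has a rational estimate if and only if its graph is decomposable; see [10] for tables and [1] for the Gaussian case.

By Corollary 4.2 or Theorem 5.1, a closed form makes $Y_C$ a cut in both models. So we may assume that both graphs are collapsible. The pooled estimate then consists of the two separately estimated conditional distributions, together with the estimate for the induced subgraph from the pooled data on $C$. This has closed form if both graphs are decomposable.

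Conversely, choose the data of the second study to agree on $C$ with those of the first. The pooled estimate on $A$ is then the estimate from the first study alone. So a closed form makes the first graph decomposable, and likewise the second. □

## 6. Conclusion

For label-invariant families of positive tables with at least four levels per variable, the factored likelihood is the only source of rational estimates. Whatever constraints the studies impose, a formula exists only when their combination is a network model with ancestral studies, and the formula is then (4.3). In these cases Bayesian inferences also combine explicitly, since independent Dirichlet priors on the tables $k_v$ are updated by the same pooled counts.

Two classifications remain open. For variables with two or three levels, Proposition 3.2 still holds, but Example 2.4 shows that further families occur. For Gaussian families, Theorem 5.1 reduces the problem to complete data. We have not proved that a scale-invariant Gaussian model with a rational estimate must be the model of a directed acyclic graph. Our results also say nothing about formulas involving radicals.
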